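# The bias of the Rips polyhedron and a Jung theorem for ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rips polyhedron estimates the support of a density by the union of the sample simplices of diameter at most $r$. Suppose that the support is a compact $\mathcal C^2$ domain of $\mathbb R^d$ and that the density is bounded below by a multiple of the power $\alpha$ of the distance to the boundary. When $r\to0$ and $nr^{d+1+2\alpha}/\ln n\to\infty$, we show that the estimated boundary is displaced outward by $Jr^2/2+o(r^2)$, and we identify $J$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the principal curvatures, counted positively in concave directions. If $\kappa_1>0$, only the first $k$ contribute, where $k$ is the largest integer with $\kappa_1+\dots+\kappa_k<(k+2)\kappa_k$. Moreover, $J^{-1/2}$ is the edge of the smallest regular $k$-simplex inscribed in the ellipsoid $\sum_{j\le k}\kappa_jx_j^2=1$. This follows from a sharp extension of Jung's theorem to ellipsoids of any dimension. The constant is explicit when $k\le3$ and for hypersurfaces of revolution.

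*AMS subject classifications:* 62G05, 52A40, 60D05.

*Keywords:* support estimation, Rips complex, Jung's theorem, regular simplex, principal curvatures.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent points of $\mathbb R^d$, $d\ge2$, with density $f$, and that the support $S$ has to be recovered from $\mathcal X_n=\{X_1,\dots,X_n\}$. For a smooth support and a density bounded away from zero, methods based on local convexity reach the Hausdorff rate $(\ln n/n)^{2/(d+1)}$. See [14] for the $r$-convex hull, [3] for the local convex hull, and [1] for the minimax theory. Aaron [2] proposed several such estimators, including the following two.

**Definition 1.** The *Rips polyhedron* $R_r$ is the union of the convex hulls of the subsets of $\mathcal X_n$ of diameter at most $r$.

**Definition 2.** The *union of convex hulls* $H_r$ is the union over $i$ of the convex hulls of $\overline{\mathcal B}(X_i,r)\cap\mathcal X_n$.

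Theorems 3 and 5 of [2] bound both errors by $O(r^2)$ when $r$ is large enough for the gaps in the sample to be negligible. We ask for the coefficient of $r^2$. *Where does the boundary of the Rips polyhedron lie, and which principal curvatures determine its position?*

For hulls of subsets of small balls, such displacements are measured by the convexity defect of Attali, Lieutier and Salinas [5]. On a smooth manifold, its leading term involves only the largest curvature [6]. The Rips polyhedron, also called the shadow of the Rips complex, has mostly been studied for its topology [8, 11]. The usual way to handle the diameter constraint is to enclose each simplex in a ball, as in [5], by Jung's theorem [10]. This loses the differences between the principal curvatures.

To retain them, one has to maximize a weighted variance among distributions of given diameter. Lim and McCann [12] solved the unweighted problem, whose maximizers are uniform on the vertices of a full-dimensional regular simplex. Pass [13] studied variance maximization in metric spaces. The closest anisotropic result we know is due to Adamaszek, Adams and Reddy [4]. For an ellipse of axis ratio at most $\sqrt2$, they showed that the Rips complex first changes homotopy type at the edge length of the smallest inscribed equilateral triangle.

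We determine the shape of the maximizers for every quadratic form with a positive eigenvalue, in every dimension. They are still regular simplices, but their weights need not be uniform, and their dimension is selected by an explicit linear rule. For instance, when $d=3$ and $\kappa_1>0$, the displacement of the boundary is asymptotically

$$
\frac{\kappa_1}{8}\,r^2\quad\text{if }\kappa_2\le\frac{\kappa_1}{3},
\qquad
\frac{(\kappa_1+3\kappa_2)^2}{96\,\kappa_2}\,r^2\quad\text{if }\kappa_2>\frac{\kappa_1}{3}.
$$

Section 2 fixes the notation and hypotheses. Section 3 states the results, including the exact radius at which an ellipsoidal cavity is filled. Section 4 contains the proofs.

## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

We write $d_H$ for the Hausdorff distance and e.a.s. for "eventually almost surely". For a symmetric operator $A$ on $\mathbb R^m$, put $A[x]=\langle x,Ax\rangle$. Its eigenvalues are $a_1\ge\dots\ge a_m$, its *axes* are corresponding orthonormal eigenvectors, and $T_j=a_1+\dots+a_j$.

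**Definition 3.** A *configuration* is a finite set of points $x_i\in\mathbb R^m$ of diameter at most $1$, with weights $p_i>0$ such that $\sum p_i=1$ and $\sum p_ix_i=0$. We set

$$
J(A)=\sup\sum_ip_iA[x_i],
$$

the supremum being over all configurations. A configuration attaining it is a *maximizer*.

The function $J$ is finite and convex, hence continuous. It vanishes exactly when $a_1\le0$.

**Definition 4.** If $a_1>0$, the *active dimension* of $A$ is

$$
k=k(A)=\max\{j:\ T_j<(j+2)a_j\}.
$$

The eigenvalues $a_1,\dots,a_k$ are called *active*, and $F$ denotes the span of their axes.

The sequence $T_j-(j+2)a_j$ is nondecreasing, since its increments are $(j+2)(a_j-a_{j+1})$. Hence $k$ is characterized by

$$
a_k>\frac{T_k}{k+2}\ge a_{k+1},\tag{1}
$$

where the second inequality is omitted if $k=m$. Every active eigenvalue exceeds $a_1/3$.

### 2.2. Hypotheses

We use the model of [2].

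**(H)** The support $S$ is a compact $d$-dimensional manifold with $\mathcal C^2$ boundary, and $f(z)\ge f_0\,d(z,\partial S)^\alpha$ on $S$ for some $f_0>0$ and $\alpha\ge0$.

At $x\in\partial S$, take orthonormal coordinates $(u,y)\in\mathbb R^{d-1}\times\mathbb R$ with origin $x$ and with $y$ along the outer normal. In a neighborhood whose size does not depend on $x$, the support is $\{y\le b_x(u)\}$, where

$$
|\nabla b_x|\le1,\qquad \big|b_x(u)-\tfrac12A_x[u]\big|\le\omega(|u|)\,|u|^2.\tag{2}
$$

Here $\omega$ is nondecreasing, independent of $x$, and tends to $0$ at $0$. The eigenvalues $\kappa_1(x)\ge\dots\ge\kappa_{d-1}(x)$ of $A_x$ are the principal curvatures. They are positive on the wall of a spherical cavity.

Let $s$ be the signed distance to $\partial S$, positive outside $S$. The projection $\pi$ onto $\partial S$ is defined on a tube $\{|s|<\tau\}$. For a function $\psi$ on $\partial S$ with $|\psi|<\tau$, put

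$$
S_\psi=\{s\le-\tau\}\cup\{z:\ |s(z)|<\tau,\ s(z)\le\psi(\pi(z))\}.
$$

## 3. Properties of the estimators

### 3.1. About the position of the boundary

Near a concave part of the boundary, a simplex with vertices in $S$ can leave $S$. The first theorem says how far the estimator extends there.

**Theorem 1.** *Assume (H). Let $r_n\to0$, and put $L_n=nr_n^{d+1+2\alpha}/\ln n$, $\beta(x)=J(A_x)/2$ and $\bar\beta=\max_{\partial S}\beta$.*

*(i) For every $\varepsilon>0$ there is $L(\varepsilon)\in(0,\infty)$ such that, if $\liminf L_n>L(\varepsilon)$, then*

$$
S_{r_n^2(\beta-\varepsilon)}\subset R_{r_n}\subset S_{r_n^2(\beta+\varepsilon)}\qquad e.a.s.
$$

*(ii) If $L_n\to\infty$, then $r_n^{-2}\operatorname{Vol}(R_{r_n}\triangle S)\to\int_{\partial S}\beta$ almost surely.*

*(iii) If $L_n\to\infty$, or if $\bar\beta>0$ and $\liminf L_n>L(\bar\beta)$, then almost surely*

$$
r_n^{-2}d_H(R_{r_n},S)\to\bar\beta,\qquad r_n^{-2}d_H(\partial R_{r_n},\partial S)\to\bar\beta.
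$$

*The same statements hold for $H_{r_n}$ with $\beta=\kappa_1^+/2$, where $\kappa_1^+=\max(\kappa_1,0)$.*

The second case of (iii) gives an exact constant at the rate $(\ln n/n)^{2/(d+1+2\alpha)}$, provided that the prefactor of the radius is large enough.

### 3.2. About the constant

The main result identifies $J$.

**Theorem 2.** *Let $A$ be symmetric with $a_1>0$, and let $k$ and $F$ be as in Definition 4.*

*(i) The points of every maximizer are the vertices of a regular $k$-simplex of unit edge in $F$.*

*(ii) We have $J(A)=\ell(A)^{-2}$, where $\ell(A)$ is the smallest edge of a regular $k$-simplex with vertices on $\{x\in F:A[x]=1\}$.*

*(iii) For some odd $j\le k$, one of these smallest simplices is symmetric about the hyperplane orthogonal to the $j$th axis.*

Thus $J$ increases strictly with each active eigenvalue. The other eigenvalues have no effect as long as they do not exceed $T_k/(k+2)$.

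**Corollary 1 (Jung's theorem for ellipsoids).** *Let $A$ be positive definite. The ellipsoid $\{A[x]\le1\}$ contains a translate of every set of diameter at most $r$ if and only if $r\le\ell(A)$.*

**Theorem 3.** *Let $a_1>0$ and $k=k(A)$.*

*(a) If $k=1$, then $J(A)=a_1/4$. If $k=2$, then $J(A)=(a_1+3a_2)^2/(48a_2)$.*

*(b) If $k=3$, then $J(A)=\max\{\Psi(a_1;a_2,a_3),\Psi(a_3;a_1,a_2)\}$, where*

$$
\Psi(a;b,c)=\max_{c\le x\le b}\left\{\frac x4+\frac{x(a+2b+2c-3x)^2}{32\,bc}\right\}.
$$

*(c) If $k\ge2$ and the active eigenvalues are $a(1+t)$ and $k-1$ copies of $a$, then*

$$
\frac{J(A)}a=\frac{k+t}{2(k+1)}+\frac{(k-1)t^2}{8(k+1)}\max\left\{\frac12,\ \frac{k-1}{k(1+t)}\right\}.
$$

*(d) In all cases,*

$$
0\le J(A)-\frac{T_k}{2(k+1)}\le\frac{k-1}{8(k+1)a_k}\sum_{j\le k}\Big(a_j-\frac{T_k}k\Big)^2.
$$

These formulas give the bias for all supports satisfying (H) when $d\le4$, and for boundaries of revolution in every dimension.

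They also compare the two estimators. We always have $H_{r/2}\subset R_r$. When $d\ge3$ and $L_n\to\infty$, the difference has volume $o(r_n^2)$ if and only if $\kappa_2\le\kappa_1^+/3$ everywhere.

On a spherical cavity of radius $\varrho$, the coefficient is $(d-1)/(4d\varrho)$. The constant $1/8$ in Lemma 6 of [2] must therefore be enlarged when $d\ge3$. This correction does not affect the rates in that paper.

### 3.3. A remark about cavities

The same constant determines, at a fixed radius, which ellipsoidal holes remain visible.

**Theorem 4.** *Assume (H), and suppose that $E=\{z\in\mathbb R^d:A[z]<1\}$, with $A$ positive definite, is a connected component of $\mathbb R^d\setminus S$.*

- *If $r<\ell(A)$, then $R_r$ misses the nonempty ellipsoid $\{A[z]<1-r^2/\ell(A)^2\}$ for every sample in $S$.*
- *If $r>\ell(A)$, then $E\subset R_r$ e.a.s.*

For an ellipse with semi-axes $1$ and $a\ge1$, the threshold is $4\sqrt3\,a/(a^2+3)$ if $a\le\sqrt3$, and $2$ otherwise. For $1<a\le\sqrt2$ it agrees with the critical scale in [4].

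## 4. Proofs

Four lemmas are stated where they are first needed and proved in Section 4.4.

### 4.1. Proof of Theorem 1

**Lemma 1.** *A maximizer exists. The weight vector of any maximizer is a convex combination of those of affinely independent maximizers supported on subsets of its points. Every point of a maximizer satisfies $A[x_i]=J(A)$. Every $x$ within distance $1$ of all these points satisfies $A[x]\le J(A)$.*

**Lemma 2.** *There is $K_d$ such that, e.a.s., every rectangular box of any orientation with probability at least $K_d\ln n/n$ contains an observation.*

Cut a box into $2^d$ equal *corner boxes* meeting at its center. If each corner box contains an observation, the center is in the convex hull of these observations, since no hyperplane strictly separates it from them. We write $r=r_n$.

#### 4.1.1. First part: the outer inclusion

Let $z\in R_r\setminus S$ and $x=\pi(z)$. In the coordinates at $x$, we have $z=(0,s(z))=\sum p_i(u_i,y_i)$, a convex combination of observations. The $u_i$ have weighted mean zero and diameter at most $r$. By (2),

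$$
s(z)\le\sum p_ib_x(u_i)\le r^2\big(\beta(x)+\omega(2r)\big).\tag{3}
$$

For $H_r$, the $u_i$ lie in a ball of radius $r$. Hence $|u_i|\le2r$ and $\sum p_i|u_i|^2\le r^2$, which gives (3) with $\beta=\kappa_1^+/2$.

#### 4.1.2. Second part: the inner inclusion

Fix a small $\eta>0$, and put $\theta=\eta/(4\sqrt d)$ and

$$
B=[-\theta r,\theta r]^{d-1}\times[-\theta r^2,\theta r^2].
$$

Let $z=(0,t)$ in the coordinates at $x$, with $-r\le t\le r^2(\beta(x)-\varepsilon)$. By Lemma 1 there are at most $d$ points $x_i\in\mathbb R^{d-1}$, of diameter at most $1$, whose hull contains $0$ and which satisfy $A_x[x_i]=2\beta(x)$. Consider the boxes

$$
((1-\eta)rx_i,\ t)+B.
$$

On each of them, (2) gives $b_x(u)-y\ge r^2(\varepsilon-O(\eta)-o(1))$, uniformly in $x$. For $\eta$ small in terms of $\varepsilon$ and $n$ large, the boxes therefore lie in $S$, at distance at least $\varepsilon r^2/4$ from $\partial S$. Each corner box has probability at least

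$$
f_0(\varepsilon r^2/4)^\alpha\theta^dr^{d+1}=c_\varepsilon r^{d+1+2\alpha}.\tag{4}
$$

Take $L(\varepsilon)=K_d/c_\varepsilon$. By Lemma 2, e.a.s. and simultaneously for all $z$, we can choose an observation in every corner box. The hull of these observations contains the centers of the boxes, hence $z$. Its diameter is at most $(1-\eta)r+\eta r/2<r$, so $z\in R_r$. If $s(z)<-r$, the single box $z+B$ suffices, for either estimator.

For $H_r$, take as the $x_i$ the two opposite unit vectors on the first axis of $A_x$, or the single point $0$ if $\kappa_1\le0$. Choose one more observation in $(0,\min(t,-\varepsilon r^2))+B$, a box which also satisfies (4). All the chosen points are within $(1-\eta/2)r+O(r^2)<r$ of this observation. This proves (i).

#### 4.1.3. Conclusions

Statement (ii) follows from (i) by integration in normal coordinates. The case $\bar\beta=0$ of (iii) also follows from (i).

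Suppose that $\bar\beta>0$. By (3), and by (i) with $\varepsilon=\bar\beta$, the estimator lies e.a.s. between $S_{-\bar\beta r^2}$ and $S_{(\bar\beta+o(1))r^2}$. Its boundary lies in the closed shell between these sets and meets every normal segment crossing the shell. This gives both upper bounds in (iii).

For the lower bounds, fix $\varepsilon\in(0,\bar\beta/2)$ and $M$ distinct boundary points where $\beta>\bar\beta-\varepsilon$. At each, apply the construction above with $t=r^2(\beta-\varepsilon)$. It succeeds unless one of at most $d2^d+1$ boxes satisfying (4) is empty. Boxes attached to different points are eventually disjoint, so all $M$ constructions fail with probability at most

$$
(d2^d+1)^M\,n^{-Mc_\varepsilon L_n}.
$$

This is summable for large $M$. Thus the estimator e.a.s. has a point at distance at least $(\bar\beta-2\varepsilon)r^2$ from $S$. Its farthest point from $S$ belongs to its boundary, which proves (iii). ∎

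### 4.2. Proof of Theorem 2

We may assume that $A$ is positive definite. Indeed, raise all inactive eigenvalues to $T_k/(k+2)$. By (1), the resulting operator $A'\succeq A$ is positive definite and has the same $k$ and $F$. If the maximizers for $A'$ lie in $F$, where $A=A'$, then the two operators have the same value of $J$ and the same maximizers.

**Lemma 3.** *Let $A$ be positive definite. If an affinely independent maximizer is not a regular simplex of unit edge, then there is a maximizer of smaller dimension.*

In particular, some maximizer is regular. It is convenient to scale regular simplices to edge $\sqrt2$. Let $e_0,\dots,e_l$ be the standard basis of $\mathbb R^{l+1}$, let $W=\mathbf 1^\perp$, and put $\bar e_i=e_i-\mathbf 1/(l+1)$. For real weights $p$ with sum $1$, define

$$
v_i=e_i-p=\bar e_i+g,\qquad g=\frac{\mathbf 1}{l+1}-p,\qquad C(p)=\sum p_iv_iv_i^{\mathsf T}=\operatorname{diag}(p)-pp^{\mathsf T}.
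$$

Since $\sum\bar e_i\bar e_i^{\mathsf T}$ is the identity on $W$, every symmetric operator $N$ on $W$ satisfies

$$
\sum_iN[v_i]=\operatorname{tr}N+(l+1)N[g].\tag{5}
$$

Let $\lambda_1(p)\ge\dots\ge\lambda_l(p)$ be the eigenvalues of $C(p)$ on $W$. The determinant formula for a rank-one perturbation gives

$$
\prod_j(\lambda-\lambda_j)=G(\lambda)\prod_i(\lambda-p_i),\qquad G(\lambda)=\sum_i\frac{p_i}{\lambda-p_i}.\tag{6}
$$

If $p_0\ge\dots\ge p_l>0$, it follows that $p_{j-1}\ge\lambda_j\ge p_j$. These are classical facts about the multinomial covariance matrix [17].

For symmetric $C$, the maximum of $\operatorname{tr}(AOCO^{\mathsf T})$ over orthogonal $O$ is obtained by pairing the eigenvalues in decreasing order. Therefore

$$
2J(A)=\max_p\sum_ja_j\lambda_j(p),\tag{7}
$$

where $p$ ranges over probability vectors with $m+1$ entries, zeros being allowed.

The next lemma encodes an inscribed simplex by a function of one variable which is convex between its poles. We use it twice, once with positive weights and once with signed weights.

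**Lemma 4.** *Let $p$ have nonzero real entries with sum $1$, and let $N\succeq0$ on $W$. Suppose that $(I+N)[v_i]$ does not depend on $i$. Suppose also that $u_1,\dots,u_l$ is an orthonormal basis of $W$ with $C(p)u_j=\lambda_ju_j$ and $Nu_j=\nu_ju_j$. Put $\gamma_j=\langle g,u_j\rangle$.*

*(a) If $\gamma_j=0$, the coordinate $u_j(i)$ vanishes unless $p_i=\lambda_j$. If $\gamma_j\ne0$, then $\lambda_j$ is neither zero nor a weight, $G(\lambda_j)=0$, and $G'(\lambda_j)=-1/(\lambda_j\gamma_j^2)$.*

*(b) For a suitable constant $c$, the function*

$$
\phi(x)=\sum_{j:\ \nu_j\gamma_j\ne0}\frac{\nu_j\gamma_j^2\lambda_j^2}{(\lambda_j-x)^2}-2x-c
$$

*satisfies*

$$
\phi(p_i)=-\sum_{j:\ \gamma_j=0}\nu_ju_j(i)^2\le0,\qquad \phi(0)=\frac{2-\operatorname{tr}N}{l+1}.
$$

#### 4.2.1. First part: the dimension

Let $p$ be optimal in (7), with nonzero entries $p_0\ge\dots\ge p_l=w$. Discard the zero entries. We show that $l=k$.

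Take any ordered orthonormal eigenbasis $u_1,\dots,u_l$ of $C(p)$ and identify it with the first $l$ axes of $A$. The points $v_i/\sqrt2$ then form a maximizer. Lemma 1 and (5) give

$$
A[v_i]=2J(A)=A[g]+\frac{T_l}{l+1}.
$$

If $l<m$, move from $g$ a distance $\sqrt{(l+2)/(l+1)}$ along axis $l+1$. The point obtained is at distance $\sqrt2$ from every $v_i$. The last assertion of Lemma 1 yields

$$
(l+2)a_{l+1}\le T_l.
$$

By (1), it remains to prove that $T_l<(l+2)a_l$. Normalize $a_l=1$ and put $N=A-I$ on $W$, so that $\nu_l=0$. The claim is $\operatorname{tr}N<2$, or equivalently $\phi(0)>0$. We first show that

$$
\phi(w)=0,\qquad\phi'(w)\le0.\tag{8}
$$

By interlacing and Lemma 4(a), every pole of $\phi$ is strictly larger than $p_{l-1}$.

*Case $p_{l-1}>w$.* A vector $u_j$ with $\gamma_j=0$ is supported on indices of equal weight, and its coordinates sum to zero. Hence $u_j(l)=0$, and $\phi(w)=0$. Since $\phi$ is convex on $[w,p_{l-1}]$ and $\phi(p_{l-1})\le0$, we get (8).

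*Case $p_{l-1}=w$.* Then $\lambda_l=w$. Choose the basis of this eigenspace so that all its vectors other than $u_l$ have last coordinate zero. As $\nu_l=0$, we again have $\phi(w)=0$.

Now replace two weights equal to $w$ by $w+h$ and $w-h$. The objective in (7) is

$$
1-|p|^2+\sum_{j<l}\nu_j\lambda_j(p),
$$

and $1-|p|^2$ decreases by $2h^2$. By (6), eigenvalues equal to a weight larger than $w$ do not move. By interlacing, those equal to $w$ with $j<l$ do not decrease.

The remaining $\lambda_j$ with $j<l$ have $\gamma_j\neq0$ and are simple zeros of $G$. Near such a zero, $G(\lambda)$ changes by $2\lambda h^2/(\lambda-w)^3+O(h^4)$. By Lemma 4(a), the zero moves by

$$
\frac{2\lambda_j^2\gamma_j^2}{(\lambda_j-w)^3}\,h^2+O(h^4).
$$

The objective thus changes by at least $h^2\phi'(w)+O(h^4)$, and optimality gives (8).

On $[0,w]$, the function $\phi$ is either strictly convex or affine with slope $-2$. In both cases (8) implies $\phi(0)>0$. Hence $l=k$.

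#### 4.2.2. Second part: the smallest inscribed simplex

Let $\sigma$ be a regular $k$-simplex of unit edge in $F$, with vertices $x_i$. For real weights with sum $1$, put

$$
V(\sigma,p)=\sum p_iA[x_i]-A\Big[\sum p_ix_i\Big].
$$

This is translation invariant in $\sigma$ and is a strictly concave quadratic function of $p$. Let $\rho(\sigma)$ be its maximum over $p$. If $\sigma$ is translated so that the maximizing weights have barycenter $0$, stationarity gives $A[x_i]=\rho(\sigma)$ for every $i$. This is the only translate of $\sigma$ inscribed in a level set of $A$. Consequently

$$
\ell(A)^{-2}=\max_\sigma\rho(\sigma)\ge J(A),
$$

where the inequality comes from the first part.

For the converse, let $(\sigma,p)$ maximize $V$, with barycenter $0$. It suffices to show that no weight is negative.

Keep the vertices with nonzero weight, scale them by $\sqrt2$, and identify their span with $W$. Let $A_W$ be the restriction of the quadratic form $A$ to this span, and put $N=A_W/a_k-I$. Then

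$$
N\succeq0,\qquad\operatorname{tr}N\le T_k/a_k-k<2.
$$

Stationarity under rotations of $W$ shows that $N$ commutes with $C(p)$. Lemma 4 therefore applies and gives $\phi(0)>0$.

Suppose that some weight is negative, and let $w_-<0<w_+$ be the weights nearest to $0$ on each side. Every term of $G$ is negative on $(w_-,w_+)$. By Lemma 4(a), $\phi$ has no pole in $[w_-,w_+]$, so it is convex there. Since $\phi(w_\pm)\le0$, we obtain $\phi(0)\le0$, a contradiction. This proves (ii).

#### 4.2.3. Conclusions

*For (i).* Let $P$ be the orthogonal projection onto $F^\perp$, and let $p^h$ be optimal in (7) for $A+hP$. As $h\downarrow0$, every limit point of $p^h$ is optimal for $A$, so it has exactly $k+1$ nonzero entries. Thus

$$
2J(A+hP)\le2J(A)+h\sum_{j>k}\lambda_j(p^h)=2J(A)+o(h).
$$

On the other hand, any maximizer for $A$ gives $J(A+hP)\ge J(A)+h\sum p_i|Px_i|^2$. Every maximizer therefore lies in $F$.

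By Lemmas 1 and 3 and the first part, the least dimension of a maximizer is $k$. The same lemmas now show that every maximizer is a union of vertex sets of regular unit $k$-simplices in $F$.

A set of diameter $1$ in $F$ contains at most one such simplex. This is known [15], and here is a short proof. Scale one simplex to $e_0,\dots,e_k$ in the hyperplane $\sum z_i=1$. A point $z$ of this hyperplane within $\sqrt2$ of all the $e_i$ satisfies $2z_i\ge|z|^2-1$ for all $i$. So either $|z|<1$ or $z$ is one of the $e_i$. The mean of $|z|^2$ over the vertices of any regular $k$-simplex of edge $\sqrt2$ in the hyperplane is at least $1$. A second simplex must therefore coincide with the first.

*For (iii).* Let $p$ consist of the $k+1$ positive optimal weights, and let $Q(z)=\prod_i(1-p_iz)$. Formula (6) reads

$$
Q'(z)=-\prod_j(1-\lambda_jz),
$$

and interlacing gives $(-1)^jQ(1/\lambda_j)\ge0$.

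Suppose that $Q(1/\lambda_j)<0$ for every odd $j$. For small $h>0$, the polynomial $Q+h$ strictly alternates in sign at $0,1/\lambda_1,\dots,1/\lambda_k,+\infty$. It thus has $k+1$ positive roots, and

$$
\widetilde Q(z)=\frac{Q((1+h)z)+h}{1+h}=\prod_i(1-\tilde p_iz)
$$

with all $\tilde p_i>0$. Since $\widetilde Q'(z)=Q'((1+h)z)$, we have $\sum\tilde p_i=1$ and $\lambda_j(\tilde p)=(1+h)\lambda_j(p)$. This contradicts optimality.

Hence $1/\lambda_j$ is a multiple root of $Q$ for some odd $j$, so $p_i=p_{i'}=\lambda_j$ for two indices $i\neq i'$. We may take $u_j=(e_i-e_{i'})/\sqrt2$. The reflection in $u_j^\perp$ then exchanges $v_i$ and $v_{i'}$ and fixes the other vertices. ∎

### 4.3. Proofs of the other statements

*Proof of Corollary 1.* Take a compact set of diameter at most $r$ and its smallest enclosing ball for the Euclidean norm $A[\cdot]^{1/2}$. The center is a convex combination of contact points, so the squared radius is at most $r^2J(A)$. Conversely, a maximizer satisfies $\sum p_iA[rx_i-c]\ge r^2J(A)$ for every center $c$. Apply Theorem 2(ii). ∎

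*Proof of Theorem 3.* Identify $F$ with $W$ so that the vertices of $\sqrt2\,\sigma$ are, up to translation, $\bar e_0,\dots,\bar e_k$. Put

$$
\delta=\sum_iA[\bar e_i]\,\bar e_i,\qquad\text{so that}\qquad\delta_i=A[\bar e_i]-\frac{T_k}{k+1}.
$$

The numbers $A[\bar e_i+g]$ are all equal exactly when $2Ag=-\delta$. By (5),

$$
\rho(\sigma)=\frac{T_k}{2(k+1)}+\frac18A^{-1}[\delta].\tag{9}
$$

By Theorem 2(ii), $J(A)$ is the maximum of (9) over all orientations.

(d) Let $A_0$ be the traceless part of $A$ on $F$. Then $\delta_i=A_0[\bar e_i]$, so $|\delta|^2$ is the Frobenius product of $A_0$ with $\sum\delta_i\bar e_i\bar e_i^{\mathsf T}$. The latter matrix has squared norm $\frac{k-1}{k+1}|\delta|^2$. By Cauchy–Schwarz, $|\delta|^2\le\frac{k-1}{k+1}\operatorname{tr}A_0^2$. It remains to use $0\le A^{-1}[\delta]\le|\delta|^2/a_k$.

(c) Normalize $a=1$ and write $A=I+t\xi\xi^{\mathsf T}$, with $\xi$ a unit vector of $W$. With $m_q=\sum_i\xi_i^q$, we find

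$$
A^{-1}[\delta]=t^2\Big(m_4-\frac1{k+1}-\frac t{1+t}\,m_3^2\Big).
$$

For $k+1\ge3$ real numbers with sum $0$ and sum of squares $1$, the inequalities of Wilkins [18] and of Sharma and Bhandari [16] state that

$$
m_3^2\le\frac{(k-1)^2}{k(k+1)},\qquad m_4\le\frac12+\frac{k-2}{2(k-1)}\,m_3^2.
$$

The second is an equality for $\xi\propto(1,-1,0,\dots,0)$, where $m_3=0$. Both are equalities for $\xi\propto(k,-1,\dots,-1)$. The maximum is therefore attained at one of these two vectors, which gives (c).

(a) The case $k=1$ is immediate, and the case $k=2$ follows from (c).

(b) By Theorem 2(iii), it suffices to consider tetrahedra symmetric about the plane orthogonal to the first or the third axis. Call this axis $\xi_1$ and its eigenvalue $a$, and let $b\ge c$ be the other two eigenvalues. For some orthonormal $\xi_2,\xi_3$ in the plane, the centered vertices at edge $\sqrt2$ are

$$
\pm\frac{\xi_1}{\sqrt2}+\frac{\xi_3}2,\qquad\pm\frac{\xi_2}{\sqrt2}-\frac{\xi_3}2.
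$$

Put $x=A[\xi_2]$, $y=A[\xi_3]$ and $z=\langle\xi_2,A\xi_3\rangle$. Then $x$ ranges over $[c,b]$, with $y=b+c-x$ and $z^2=(b-x)(x-c)$. We have $\delta=-z\xi_2-\frac12(x-a)\xi_3$, and hence

$$
\begin{aligned}
bc\,A^{-1}[\delta]&=z^2(T_3-2x)+\tfrac14x(x-a)^2\\
&=\tfrac14x(a+2b+2c-3x)^2+bc\,(2x-T_3).
\end{aligned}
$$

Substitution in (9) gives (b). ∎

*Proof of Theorem 4.* If $z=\sum p_iX_i$ is a convex combination of observations of diameter at most $r$, then

$$
1\le\sum p_iA[X_i]=A[z]+\sum p_iA[X_i-z]\le A[z]+r^2J(A).
$$

This proves the first assertion.

For the second, choose $t>1$ such that $t\ell(A)<r$ and $\partial(tE)$ lies in the interior of $S$. Scaling a maximizer gives a simplex $\sigma\ni0$ of diameter $t\ell(A)$ with vertices on $\partial(tE)$.

Given $z\in E$, let $z'$ be its nearest point in $\sigma$ for the norm $A[\cdot]^{1/2}$, and put $y=z-z'$. Each vertex $v$ of the smallest face containing $z'$ satisfies $\langle v,Ay\rangle=\langle z',Ay\rangle\ge0$, because $0\in\sigma$. Thus $A[v+y]\ge t^2$, and the hull of the points $v+y$ contains $z$.

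Slide each of these points toward $z$ until it reaches $\partial(tE)$. The hull still contains $z$, and its diameter has not increased. By Lemma 2, e.a.s. every point of $\partial(tE)$ is in the hull of the observations within distance $(r-t\ell(A))/2$ of it. Hence $z\in R_r$, simultaneously for all $z\in E$. ∎

### 4.4. Proof of useful lemmas

#### 4.4.1. Geometric lemmas

*Proof of Lemma 1.* For fixed points, the nonnegative weights with sum $1$ and barycenter $0$ form a polytope whose vertices have affinely independent supports. The objective is linear on this polytope. So $m+1$ points suffice, a maximizer exists by compactness, and the stated decomposition holds.

Let $x$ be within distance $1$ of the points of a maximizer. Give it mass $h$, multiply the other masses by $1-h$, and recenter. The new value is $(1-h)J(A)+(h-h^2)A[x]$. Letting $h\downarrow0$ gives $A[x]\le J(A)$. This applies to each $x_i$. Since the weighted mean of the $A[x_i]$ is $J(A)$, they all equal $J(A)$. ∎

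*Proof of Lemma 3.* Let $x_0,\dots,x_l$ be the points, fix their weights, and put $D_{ij}=|x_i-x_j|^2$. The matrix

$$
M_{ij}=\sqrt{p_ip_j}\,\langle x_i,x_j\rangle=-\tfrac12\sqrt{p_ip_j}\,\langle e_i-p,\ D(e_j-p)\rangle
$$

is linear in $D$ and has the same nonzero eigenvalues as $\sum p_ix_ix_i^{\mathsf T}$. The best value among orthogonal images of the configuration is therefore $\sum_{j\le l}a_j\lambda_j(M)$. This is a nonnegative combination of sums of leading eigenvalues, so it is convex in $D$ by Ky Fan's maximum principle [9].

Suppose that $D_{01}<1$, and vary this squared distance alone. It is realizable in $\mathbb R^l$ exactly when the Gram matrix of the edges from one vertex is positive semidefinite. That matrix is affine in $D_{01}$ and is initially positive definite. The realizable values in $[0,1]$ thus form a closed interval with the initial value in its interior. At the left endpoint, the points are affinely dependent.

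A convex function that attains its maximum in the interior of an interval is constant. The left endpoint therefore gives a maximizer of smaller dimension. ∎

*Proof of Lemma 4.* We have $C(p)(v_i-g)=C(p)e_i=p_iv_i$. Taking the scalar product with $u_j$ gives

$$
(\lambda_j-p_i)\langle v_i,u_j\rangle=\lambda_j\gamma_j.\tag{10}
$$

If $\lambda_j=0$, then $u_j$ is orthogonal to all the $v_i$, which is impossible. If $\gamma_j=0$, then $\langle v_i,u_j\rangle=u_j(i)$, and the first assertion of (a) follows.

If $\gamma_j\ne0$, then (10) shows that $\lambda_j$ is not a weight and that $\langle v_i,u_j\rangle=\lambda_j\gamma_j/(\lambda_j-p_i)$. The identities

$$
\sum_ip_i\langle v_i,u_j\rangle=0,\qquad\sum_ip_i\langle v_i,u_j\rangle^2=\lambda_j
$$

give the values of $G(\lambda_j)$ and $G'(\lambda_j)$.

Since $|v_i|^2=1-2p_i+|p|^2$, there is a constant $c$ with $N[v_i]=2p_i+c$ for every $i$. Expanding $N[v_i]$ in the basis $(u_j)$ gives the formula for $\phi(p_i)$. Summing over $i$ and using (5) gives

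$$
\operatorname{tr}N+(l+1)N[g]=2+(l+1)c.
$$

As $\phi(0)=N[g]-c$, this completes the proof. ∎

#### 4.4.2. A probability bound for empty boxes

*Proof of Lemma 2.* Boxes are intersections of $2d$ half-spaces, so they form a class of finite Vapnik–Chervonenkis dimension $v$. By the $\varepsilon$-net inequality [7], for $n\ge\max(v,8/q)$, the probability that some box of probability at least $q$ is empty is at most $2(2en/v)^v2^{-qn/2}$. With $q=K_d\ln n/n$ and $K_d$ large, this is summable. The Borel–Cantelli lemma concludes the proof. ∎

## 5. Conclusion and perspectives

Under (H), and in the range of radii of Theorem 1, the bias of $H_r$ depends only on the largest principal curvature. The bias of $R_r$ depends on exactly those selected by (1).

Two questions remain. First, for four or more active eigenvalues in general position, Theorem 2 characterizes $J$ and Theorem 3(d) bounds it, but we have no closed formula. The two branches in Theorem 3(c) show that the optimal orientation can jump while the active dimension stays fixed.

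Second, Theorem 1 does not cover small values of $L_n$. There, empty regions inside $S$ may contribute more to the Hausdorff error than the outward bias does. Finding the best prefactor of the radius would require the least probability mass that must be free of observations for a given point of $S$ to be left uncovered.
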